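# Learning overcomplete depth three circuits and constant depth formulas in the non-degenerate case

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=g(\ell_1,\dots,\ell_M)$, where $g$ is an unknown constant depth formula of size $n^C$ and the $\ell_i$ are random affine forms in $n$ variables over a field of characteristic zero. We show that, for every constant $C$, both $g$ and the $\ell_i$ can be recovered from black-box access to $f$ in randomized polynomial time. The degree and the fan-ins may be far larger than $n$. The product gates next to the leaves must have fan-in above a constant, and some such bound is necessary.

In particular, random depth three circuits $\sum_{i\le s}\prod_{j\le d}\ell_{ij}$ are learnable for all polynomially bounded $s$ and $d$, once $d$ exceeds a constant. Earlier algorithms for polynomial $s$ needed $d=O(\sqrt n)$. We also learn random constant depth set-multilinear formulas, which answers the formula case of a question of Bhargava, Garg, Kayal and Saha [BGKS22].

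These results come from a general reduction that uses an algebraic natural proof as a black box. The reduction finds the $\ell_i$ even when the part of $g$ above the bottom products is an arbitrary constant depth circuit.

## 1 Introduction

To reconstruct an arithmetic circuit is to find it from evaluations of its output. Finding a smallest circuit is NP-hard already for set-multilinear circuits of depth three [Hås90], so much attention has gone to circuits with random coefficients. Kayal and Saha [KS19] and Garg, Kayal and Saha [GKS20] proposed that a lower bound for a circuit class should lead to an algorithm for its random members. Bhargava, Garg, Kayal and Saha [BGKS22] carried this out for generalized depth three circuits

$$f=\sum_{i=1}^s g_i(\ell_{i1},\dots,\ell_{im})$$

of degree $d$, provided $n\ge (md)^2$.

In that range each summand depends on a small subspace of the linear forms, and the algorithm works by separating these subspaces. In the *overcomplete* range $m>n$ there are no such subspaces. Even when the $g_i$ are monomials, this range contains general depth three circuits, whose superpolynomial lower bounds came only with the work of Limaye, Srinivasan and Tavenas [LST21]. The third open problem of [BGKS22] asks whether these lower bounds can be turned into learning algorithms. We show that they can, by a method that does not depend on how the lower bound is proved.

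### 1.1 The model and our results

The field $\mathbb F$ has characteristic zero. Running time counts field operations, queries, and calls to a routine that finds the roots in $\mathbb F$ of a univariate polynomial. We study polynomials

$$f(x_1,\dots,x_n)=g(\ell_1,\dots,\ell_M).$$

The polynomial $g$ is fixed first, and the affine forms $\ell_i$ are then drawn at random. We call them *$\sigma$-random* if their coefficients are independent and each is uniform on a finite subset of $\mathbb F$ of size at least $\sigma$. The subset may vary with the coefficient, so random perturbations of arbitrary forms are included.

A *formula* for $g$ is a tree of alternating sum and product gates, each of fan-in at least two, whose leaves are the distinct variables $z_1,\dots,z_M$. The inputs of sum gates and the output carry arbitrary nonzero weights. Every leaf is a child of a *bottom gate*, meaning a product gate whose children are all leaves. To *recover* the formula and its leaves is to find the tree, the weights and the $\ell_i$, up to reordering children and rescaling leaves and gates. Size means number of wires.

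**Theorem 1.1** (Learning random constant depth formulas). *For all $C,\Delta$ there are constants $K,c$ and a randomized algorithm with the following property for large $n$. Let $g$ be any formula of product-depth at most $\Delta$ and size at most $n^C$ whose bottom gates have fan-in at least $K$. Let the $\ell_i$ be $n^c$-random. Given black-box access to $f$, the algorithm runs in time $n^c$ and recovers the formula and its leaves with probability at least $1-1/n$.*

The shape of the formula is unknown to the algorithm. Its other product gates may have any fan-in, including two.

**Corollary 1** (General depth three circuits). *For every $C$ there are $K,c$ such that the following holds for $s\le n^C$ and $K\le d\le n^C$. If the $\ell_{ij}$ are $n^c$-random, then the circuit $\sum_{i=1}^s\prod_{j=1}^d\ell_{ij}$ can be recovered from a black box in polynomial time, with probability at least $1-1/n$.*

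**Corollary 2** (Set-multilinear formulas). *Theorem 1.1 also holds if the variables form blocks of size $n+1$ and each leaf is a random linear form in one block. The assignment of leaves to blocks is arbitrary and unknown. This covers homogeneous formulas and set-multilinear formulas.*

Finding the forms needs much less structure. Call $g$ *$K$-wide* if $g=G(P_1,\dots,P_s)$, where the $P_i$ are the products of the parts of a partition of the variables, each part has size at least $K$, and $G$ depends on each of its arguments.

**Theorem 1.2** (Undoing a random projection). *In Theorem 1.1, let $g$ instead be any $K$-wide polynomial with a circuit of product-depth at most $\Delta$ and size at most $n^C$. Then $\ell_1,\dots,\ell_M$ can be recovered up to order and scaling, with the same time and probability bounds.*

Both theorems are instances of one reduction. For $\beta\in\overline{\mathbb F}^M$ and an $M\times\nu$ matrix $A$, let

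$$\tau(\beta,A)=\text{the degree }k\text{ homogeneous part of }g(\beta+A\mathbf y),\qquad \mathbf y=(y_1,\dots,y_\nu).$$

**Definition 1.3.** A *$(k,\nu)$-equation* for $g$ is a nonzero polynomial $E$ over $\mathbb F$, in the coefficients of a degree $k$ form in $\mathbf y$, such that $E(\tau(\beta,A))=0$ for all $\beta$ and $A$.

This is an algebraic natural proof [FSV18, GKSS17] against the degree $k$ parts of the projections of $g$.

**Theorem 1.4** (Learning from any equation). *Fix $k$ and $C$. Suppose we have black-box access to $f$ and to a $(k,\nu)$-equation $E$ for $g$, where $n\ge(k+4)\nu+2k+3$ and $M,\deg g,\deg E\le n^C$. Let the $\ell_i$ be $n^c$-random, for a large enough constant $c$. In randomized polynomial time, with probability at least $1-1/n$, we can:*

1. *recover the $\ell_i$ up to order and scaling, if $g$ is $(2k+1)$-wide;*
2. *recover the formula, if $g$ is a formula of any depth whose bottom gates have fan-in at least $2k(k+1)$.*

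**Remarks.**

1. The constant $K$ must grow with $C$. A sum of $n^d$ products of $d$ affine forms has more parameters than a polynomial of degree $d$ has coefficients, so a generic such circuit is not determined by its output.
2. We obtain $K=(2C\Delta)^{2^{O(\Delta)}}$, and the exponent of the running time also depends on $C$ and $\Delta$. In its own range of parameters, [BGKS22] has a fixed exponent and handles gates, such as determinants, that we do not.

### 1.2 Techniques and proof overview

Consider a depth three circuit $f=T_1+\dots+T_s$. Near any point $p$, take the degree $k$ term of the Taylor expansion of $f$ in $\nu$ of the variables. The equation $E$ vanishes on this term, and we measure the *multiplicity* with which it vanishes.

If $k+1$ factors of $T_1$ vanish at $p$, then $T_1$ contributes nothing to the term. If exactly $k$ vanish, it contributes a product of $k$ linear forms that are independent of everything else. Such products span all forms of degree $k$, and this forces a generic one to lower the multiplicity strictly. So every equation detects the disappearance of a single gate.

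The multiplicity therefore jumps along subspaces of constant codimension cut out by the hidden forms. On a slice of constant dimension these subspaces become points, which we find by solving equations in a constant number of variables.

Since we know nothing else about $E$, two things could go wrong. The subspaces could lie inside larger components of the jump locus, and the locus could have unrelated components. We handle both with one symmetry: rescaling the leaves of a product by factors that multiply to one. It shows that suitable subspaces are components. It also shows that a component which is a cone must be cut out by leaves, and we can test for cones by looking for lines.

Finally, when exactly $k$ leaves of a bottom gate $P$ vanish, their product appears with a coefficient proportional to $\partial g/\partial P$. We find this coefficient as the unique multiple of the product whose subtraction raises the multiplicity. This gives derivatives with respect to *gates*, and these determine the formula.

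**Comparison with previous works.** The framework of [KS19, GKS20, BGKS22] requires a space of derivatives of $f$ to be the direct sum of the corresponding spaces for the summands, and requires this decomposition to be unique. Both properties have to be proved for each measure. The difficulty of using [LST21] for learning is noted in [AGK+23]. We need neither property, and our non-degeneracy conditions are verified once for all equations.

### 1.3 Related work

For depth three circuits, [KS19] handles large top fan-in when $n=\Omega(d^2)$. In the worst case, quasi-polynomial algorithms are known for constant top fan-in [SS25, SSV25]. Sums of powers are treated in [GKS20, KST26]. Random formulas of fan-in two are learned in [GKQ14]. The equivalence test of [GST23] learns random formulas of unbounded fan-in when $n\ge M$. The general problem of inverting affine projections was studied by Kayal [Kay12].

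Several of our ingredients have precedents. Shpilka and Wigderson [SW01] eliminate product gates by restricting to subspaces. The algorithms of [Sin16, SS25, SSV25] use subspaces on which $f$ vanishes, and [GKQ14] uses the singular locus of $f$. Those loci eliminate all top gates together, so their codimension grows with the top fan-in, whereas ours eliminate one gate at a time. Our last step is in the spirit of read-once formula reconstruction [BHH95, SV14]. For Boolean circuits, [CIKK16] derives improper learning from natural proofs by a different argument. The equation in Appendix A is due to [LST21].

### 1.4 Roadmap of the paper

Section 2 states the non-degeneracy conditions and analyzes the algorithm under them. Section 3 verifies them for random forms and deduces the results above. Section 4 lists open problems. Appendix A constructs the equation, and Appendix B covers the black-box computations.

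## 2 The learning algorithm and its analysis

We work in the setting of Theorem 1.4, so $g$ is $(2k+1)$-wide. Let $d$ and $D$ be polynomial upper bounds on $\deg g$ and $\deg E$, and put $\delta=dD$. Varieties are taken over $\overline{\mathbb F}$. We write $\ell=(\ell_1,\dots,\ell_M)$, call the indices $1,\dots,M$ *leaves*, and identify each product $P_i$ with its set of leaves. The linear form in $\mathbf y$ given by row $i$ of $A$ is denoted $a_i$.

Let $\operatorname{mult}(\tau)$ be the least order of a partial derivative of $E$ that is nonzero at $\tau$. Define

$$\mu(\beta)=\min_A\operatorname{mult}\tau(\beta,A),\qquad Z_j=\{\beta:\mu(\beta)\ge j\},\qquad X_j=\ell^{-1}(Z_j).$$

Then $1\le\mu(\beta)\le D$. The set $Z_j$ is the common zero set of the polynomials $\beta\mapsto(\partial^\alpha E)(\tau(\beta,A))$, for $|\alpha|<j$ and all $A$. These have degree at most $\delta$. For a set $I$ of leaves, put

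$$\Lambda_I=\{\beta:\beta_i=0\text{ for }i\in I\},\qquad \mu(I)=\min_{\beta\in\Lambda_I}\mu(\beta).$$

Let $\mathbb T$ be the group of invertible diagonal matrices $t$ with $\prod_{i\in P}t_i=1$ for each product $P$. This group is connected. Since $\tau(t\beta,tA)=\tau(\beta,A)$, it preserves $\mu$ and every $Z_j$.

**Lemma 3.** *If $\operatorname{mult}(\tau)\ge1$ and $\gamma\ne0$, then $\operatorname{mult}(\tau+\gamma a^k)<\operatorname{mult}(\tau)$ for some linear form $a$.*

*Proof.* Let $j=\operatorname{mult}(\tau)$. Some derivative $E'$ of $E$ of order $j-1$ has nonzero gradient at $\tau$. The $k$-th powers of linear forms span the forms of degree $k$, so $E'(\tau+ta^k)$ is a nonconstant polynomial in $t$ for some $a$. Choose $t$ where it is nonzero, and rescale $a$. ∎

Fix one product $P$. Write $\beta=(z,u)$, where $z$ holds the coordinates in $P$, and write $g=G_P(P(z),u)$. Let $G_P'$ be the derivative of $G_P$ in its first argument. Let $\tau_c(u,A)$ be the degree $k$ part of $G_P(c,u+A'\mathbf y)$, where $A'$ consists of the rows of $A$ outside $P$. This is a value of $\tau$, at $z=(c,1,\dots,1)$ with the rows in $P$ set to zero, so its multiplicity is at least one. Put $\mu_0(u)=\min_A\operatorname{mult}\tau_0(u,A)$.

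**Lemma 4.** *Let $J=\{i\in P:z_i=0\}$.*

1. *If $|J|>k$, then $\tau(\beta,A)=\tau_0(u,A)$, and so $\mu(\beta)=\mu_0(u)$.*
2. *If $|J|=k$, then $\tau(\beta,A)=\tau_0(u,A)+\gamma\prod_{i\in J}a_i$, where $\gamma=G_P'(0,u)\prod_{i\in P\setminus J}z_i$.*
3. *If $|J|=k$ and $\gamma'\neq0$, then $\min_A\operatorname{mult}\big(\tau_0(u,A)+\gamma'\prod_{i\in J}a_i\big)<\mu_0(u)$.*

*Proof.* The polynomial $\prod_{i\in P}(z_i+a_i)$ has no terms of degree below $|J|$ in $\mathbf y$. Its part of degree $|J|$ is $\prod_{i\in P\setminus J}z_i\prod_{i\in J}a_i$. Expanding $G_P$ in its first argument gives parts 1 and 2. For part 3, choose $A'$ attaining $\mu_0(u)$, and set every $a_i$ with $i\in J$ equal to the form given by Lemma 3. ∎

The next lemma shows that certain coordinate subspaces are components of the sets $Z_j$.

**Lemma 5.** *There is a number $r_P\in\{1,\dots,k+1\}$ with the following property. For every $J\subseteq P$ of size $r_P$, some polynomial $H_J$ of degree $O(M\delta)$ vanishes on $Z_{\mu(J)}\setminus\Lambda_J$ and does not vanish identically on $\Lambda_J$.*

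*Proof.* By symmetry, $\mu(I)$ for $I\subseteq P$ depends only on $r=|I|$. Call it $m_r$. The sequence $m_r$ is nondecreasing, and we first show that $m_0<m_{k+1}$.

Let $m^*$ be the minimum of $\operatorname{mult}\tau_c(u,A)$ over all $(c,u,A)$. Lemma 4(1) gives $m^*\le m_{k+1}$. The minimum is attained on a nonempty open set, hence at a point with $c\,G_P'(c,u)\ne0$. Take $z=(c,1,\dots,1)$. Give $k$ of the leaves after the first the rows $-\omega a$, where $\omega$ runs over the $k$-th roots of unity. Give the other leaves of $P$ the zero row. Then $P$ becomes $c(1-a^k)$, so

$$\tau(\beta,A)=\tau_c(u,A)-c\,G_P'(c,u)\,a^k .$$

Lemma 3 now gives $m_0<m^*$.

Choose $r_P$ with $m_{r_P-1}<m_{r_P}$, and put $j=m_{r_P}$. For every $I\subsetneq J$ we have $\Lambda_I\not\subseteq Z_j$. So some point outside $Z_j$ has zero set exactly $I$ within $P$.

If $I\ne\emptyset$, then $\mathbb T$ moves every point $(z,u)$ with this zero set to $(z^I,u)$, where $z^I$ is the 0/1 vector with zero set $I$. Hence some defining polynomial of $Z_j$ restricts to a nonzero polynomial $h_I(u)$ that vanishes whenever such a point lies in $Z_j$.

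If $I=\emptyset$, then $\mathbb T$ moves $(z,u)$ to $((P(z),1,\dots,1),u)$. In the same way we get a nonzero polynomial $h(c,u)$ with $h(P(z),u)=0$ whenever $(z,u)\in Z_j$ and $P(z)\ne0$. After dividing by a power of $c$, we may assume $h(0,u)\not\equiv0$. The polynomial

$$H_J=h(P(z),u)\prod_{i\in P\setminus J}z_i\prod_{\emptyset\ne I\subsetneq J}h_I(u)$$

has the required properties. ∎

### 2.1 Non-degeneracy conditions

Let $V_r$ be the span of the first $r$ standard basis vectors $e_1,\dots,e_r$ of $\overline{\mathbb F}^n$. Fix $k+4$ disjoint blocks of $\nu$ variables each, avoiding $x_1,\dots,x_{2k+3}$. Let $A_b$ be the $M\times\nu$ matrix of coefficients of block $b$ in $\ell$.

When $g$ is a formula, we also use the following *contraction*. At first the *inputs* are the bottom gates. In each round, at every gate with two or more inputs among its children, we replace those children by a single input: their weighted sum or their product. A gate left with one child becomes that input. The remaining tree still alternates and has fan-in at least two.

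A *piece* is a polynomial that is an input at some time. Every gate is a piece, and there are at most $2M$ pieces. If a piece $U$ lies within a piece $R$, then $R$ is an affine function of $U$, and we write $\partial_UR$ for the coefficient. For distinct inputs $U,U'$ of the same round, put

$$\rho_+(U,U')=\frac{\partial_Ug}{\partial_{U'}g},\qquad \rho_\times(U,U')=\frac{U\,\partial_Ug}{U'\,\partial_{U'}g}.$$

We use $\rho_\times$ only when neither input is a bottom gate.

The conditions are as follows.

1. **Typical vertices.** For every set $I$ of $r$ leaves, $1\le r\le2k+2$, the forms $\ell_i$ with $i\in I$ have a unique common zero $p_I$ in $V_r$, and no other $\ell_i$ vanishes there. The point $\beta_I=\ell(p_I)$ satisfies $\mu(\beta_I)=\mu(I)$. If $I$ is one of the sets in Lemma 5, then $H_I(\beta_I)\ne0$.

   These forms then also have a unique common zero $p_I'$ in $V_r+e_{r+1}$. We put $\beta_I'=\ell(p_I')$.

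2. **Typical blocks.** Let $T(w,A)$ be any of the following families:
   - (i) $\tau(\ell(w),A)$ for $w\in V_{k+1}+\overline{\mathbb F}e_a$, where $a\in[n]$;
   - (ii) $\tau(\beta,A)-w\prod_{i\in J}a_i$ for $w\in\overline{\mathbb F}$, where $\beta$ is some $\beta_I$ or $\beta_I'$, and $J$ is a set of $k$ leaves.

   For every $w$, the minimum of $\operatorname{mult}T(w,A)$ over $A$ is attained at one of the $A_b$.

3. **No accidental lines.** Let $1\le r\le k+1$, and let $p$ be an isolated point of $X_j\cap V_r$. If $X_j$ contains a line through $p$ with direction in $e_{r+1}+V_r$, then $p=p_I$ for a set $I$ of $r$ leaves with $\Lambda_I\subseteq Z_j$.

4. **Two points suffice** (for formulas only). We have $f(0)\ne0$. Let $I$ consist of $k$ leaves from each of two bottom gates $P\ne P'$. Every variable $z_i$ and every piece that is not identically zero on $\Lambda_I$ is nonzero at both $\beta_I$ and $\beta_I'$. If $U,U'$ are distinct inputs of one round containing $P,P'$ respectively, then each of $\rho_+(U,U')$ and $\rho_\times(U,U')$ either is constant on $\Lambda_I$ or takes different values at these two points.

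Under Condition 2 we can compute equations for the sets $\{w:\min_A\operatorname{mult}T(w,A)\ge j\}$ and find their isolated points in polynomial time. See Appendix B.

### 2.2 Finding the affine forms

---

**Algorithm 1** Finding the affine forms

**Input:** black-box access to $f$ and $E$. **Output:** the $\ell_i$, up to order and scaling.

1. For $1\le r\le k+1$ and $1\le j\le D$, list the isolated points of $X_j\cap V_r$ that have coordinates in $\mathbb F$.
2. For each such triple $(r,j,p)$ and each $a>r$, solve for the vectors $v\in V_r$ with $p+\overline{\mathbb F}(e_a+v)\subseteq X_j$.
3. If there is exactly one solution $v_a$ for every $a>r$, record the space of affine forms that vanish on $p+\langle e_a+v_a:a>r\rangle$.
4. Output the one-dimensional spaces that are intersections of two, possibly equal, recorded spaces.

---

**Theorem 2.1.** *Under Conditions 1–3, Algorithm 1 runs in randomized polynomial time and outputs exactly $\langle\ell_1\rangle,\dots,\langle\ell_M\rangle$.*

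*Proof.* In Step 2, substitute $p+t(e_a+v)$ into the equations of $X_j\cap(V_r+\overline{\mathbb F}e_a)$ and set the coefficients of all powers of $t$ to zero. This is a system of degree at most $\delta$ in $r$ unknowns. It has finitely many solutions. Indeed, the directions of the lines through $p$ in $X_j\cap(V_r+\overline{\mathbb F}e_a)$ form a projective variety, and it misses the hyperplane $\mathbb P(V_r)$ because $p$ is isolated. So Appendix B applies to Steps 1 and 2.

*Every recorded space is spanned by at most $k+1$ of the $\ell_i$.* Suppose $(r,j,p)$ passes Step 3. By Condition 3, $p=p_I$ and $\ell^{-1}(\Lambda_I)\subseteq X_j$. For each $a>r$, the affine subspace $\ell^{-1}(\Lambda_I)$ contains a line through $p$ with direction in $e_a+V_r$. By uniqueness this is the line found. So the recorded space is $\langle\ell_i:i\in I\rangle$.

*For every $J\subseteq P$ of size $r=r_P$, the space $\langle\ell_i:i\in J\rangle$ is recorded.* Put $j=\mu(J)$, so that $\Lambda_J\subseteq Z_j$. On the open set where $H_J\circ\ell\ne0$, the sets $X_j$ and $\ell^{-1}(\Lambda_J)$ coincide. This open set contains $p_J$. Hence $p_J$ is isolated in $X_j\cap V_r$, and every line through $p_J$ in $X_j$ lies in $\ell^{-1}(\Lambda_J)$. So each $v_a$ exists and is unique.

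By Condition 1, any $2k+2$ of the forms are linearly independent. Two recorded spaces therefore intersect in the span of their common leaves. Since $|P|\ge2k+1$, each leaf of $P$ is the only common element of two subsets of $P$ of size $r_P$. ∎

### 2.3 Finding the formula

Now let $g$ be a formula whose bottom gates have fan-in at least $2k(k+1)$, and assume Conditions 1–4. Rescaling the $\ell_i$ and adjusting the weights of $g$ preserves the conditions, so we may assume that the $\ell_i$ are known exactly. We can then compute $\mu(I)=\mu(\beta_I)$ for $1\le|I|\le2k+2$, using Condition 2(ii) at $w=0$.

Note that $\partial_UR$ is a nonzero scalar times the product of the other children of the product gates on the path from $R$ down to $U$.

**Observation 6.** *Set some leaves to zero, and let $\mathcal P$ be the set of bottom gates containing them. If $\mathcal P$ does not contain all children of any sum gate, then every gate outside $\mathcal P$ remains nonconstant. If $\mathcal P=\{P\}$, then every piece other than $P$ remains nonconstant.*

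This follows by induction up the tree, since siblings use disjoint variables.

Say that a set $J$ of $k+1$ leaves *hides* a leaf $i$ if $\mu(J\cup I\cup\{i\})=\mu(J\cup I)$ for every set $I$ of $k$ leaves. Call a set $S$ of $2k(k+1)$ leaves *tight* if every $(k+1)$-subset of $S$ hides every other element of $S$.

**Lemma 7.** *A set $S$ of $2k(k+1)$ leaves is tight if and only if it lies in one bottom gate.*

*Proof.* If $S$ lies in one bottom gate, it is tight by Lemma 4(1).

Otherwise we find $J\subseteq S$ of size $k+1$, and $i\in S$ in a bottom gate $P$ disjoint from $J$, such that no sum gate vanishes identically on $\Lambda_J$. There are two cases.

- If some bottom gate contains $k+1$ elements of $S$, take $J$ inside it and $i$ outside it.
- If not, $S$ meets at least $2(k+1)$ bottom gates. From each sum gate whose children are all among these, discard one child. At least $k+1$ gates remain. Form $J$ by taking one element of $S$ from each of $k+1$ of them, and take $i$ from any other gate that $S$ meets.

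Observation 6 applies in both cases.

Let $I$ consist of $k$ leaves of $P$ other than $i$. Up to a scalar, $\partial_Pg$ is a product of sum gates that do not involve $P$. So it is not identically zero on $\Lambda_{J\cup I\cup\{i\}}$. Choose a point $(z,u)$ of this subspace at which $\mu$ is minimal and $\partial_Pg\ne0$. Change $z$ so that its zero set is exactly $I$. By Lemma 4, the new point shows that

$$\mu(J\cup I)<\mu_0(u)=\mu(J\cup I\cup\{i\}).$$

So $J$ does not hide $i$. ∎

For the next two lemmas, let $I$ consist of $k$ leaves from each of two bottom gates $P\ne P'$.

**Lemma 8.** *The values of $\partial_Pg$ at $\beta_I$ and $\beta_I'$ can be computed in randomized polynomial time.*

*Proof.* Let $\beta$ be either point, and let $J=I\cap P$. By Lemma 4(2) and (3), the function

$$w\mapsto\min_A\operatorname{mult}\Big(\tau(\beta,A)-w\prod_{i\in J}a_i\Big)$$

attains its maximum only at $\gamma=\partial_Pg(\beta)\prod_{i\in P\setminus J}\beta_i$. By Condition 2(ii) we can compute the sets on which this function is at least $j$. The last nonempty one is $\{\gamma\}$. Divide $\gamma$ by the known nonzero numbers $\beta_i$. ∎

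**Lemma 9.** *Let $U,U'$ be distinct inputs of one round, containing $P,P'$ respectively.*

1. *The ratio $\rho_+(U,U')$ is constant on $\Lambda_I$ if and only if $U$ and $U'$ are children of the same sum gate. It then equals the ratio of their weights.*
2. *If neither input is a bottom gate, then $\rho_\times(U,U')$ is constant on $\Lambda_I$ if and only if they are children of the same product gate.*

*Proof.* We work in the contracted tree and restrict all polynomials to $\Lambda_I$. By Observation 6, a piece that contains at most one of $P,P'$ and equals neither is nonconstant. This applies to every factor of $\partial_Ug$ and of $\partial_{U'}g$, because a child of a product gate is never a bottom gate. So the ratios are defined and nonzero.

Let $v$ be the lowest common ancestor of $U$ and $U'$, and let $R,R'$ be its children containing them. A quotient of nonzero rational functions in disjoint variables is constant only if both are.

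Suppose $v$ is a sum gate. Up to the ratio of the weights of $R$ and $R'$,

$$\rho_+=\frac{\partial_UR}{\partial_{U'}R'},\qquad\rho_\times=\frac{U\,\partial_UR}{U'\,\partial_{U'}R'}.$$

The second is never constant. If $R\ne U$, then $R$ is a product gate and $\partial_UR$ is nonconstant. So the first is constant exactly when $R=U$ and $R'=U'$.

Suppose $v$ is a product gate. Then

$$\rho_+=\frac{\partial_UR/R}{\partial_{U'}R'/R'},\qquad\rho_\times=\frac{U\,\partial_UR/R}{U'\,\partial_{U'}R'/R'}.$$

If $R\ne U$, then $R$ is a sum gate with a nonconstant child whose variables occur in neither $U$ nor $\partial_UR$. Both numerators are then nonconstant. If $R=U$, the numerators are $1/U$, which is nonconstant, and $1$. The same holds for the denominators, and the lemma follows. ∎

---

**Algorithm 2** Finding the formula

**Input:** black-box access to $f$ and $E$. **Output:** the formula and its leaves.

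1. Run Algorithm 1. Put two leaves in the same bottom gate if some tight set contains both.
2. For each pair of bottom gates $P,P'$, choose $I$ as above. Compute $\partial_Pg$ and $\partial_{P'}g$ at $\beta_I$ and $\beta_I'$.
3. Start with the bottom gates as inputs, and repeat the following until one input remains.
   - For each pair of inputs $U,U'$, choose bottom gates $P,P'$ inside them. Evaluate $\rho_+$ and, where it is used, $\rho_\times$ at the two points, by the rule $\partial_Ug=\partial_Pg/\partial_PU$.
   - Call the pair *sum siblings* if the two values of $\rho_+$ agree, and *product siblings* if those of $\rho_\times$ agree.
   - Replace each class $U_1,\dots,U_t$ of sum siblings by $U_1+\sum_{i>1}\rho_+(U_i,U_1)U_i$. Replace each class of product siblings by its product.
4. Merge nested gates of the same type, and scale the output to match $f(0)$.

---

**Theorem 2.2.** *Under Conditions 1–4, Algorithm 2 recovers the formula and its leaves in randomized polynomial time.*

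*Proof.* Steps 1 and 2 are correct by Theorem 2.1 and Lemmas 7 and 8. We claim that after each round of Step 3, the inputs are those of the contraction up to scalars.

Assume this before a round. The scalars do not affect which ratios are constant. All denominators are products of pieces that are nonzero on $\Lambda_I$, so by Condition 4 they are nonzero at both points. By Condition 4 and Lemma 9, the tests identify the sibling classes and the relative weights in each sum. This proves the claim.

There are fewer than $M$ rounds, and the last input is a scalar multiple of $g$. ∎

## 3 Non-degeneracy of random circuits

Let the forms be $\sigma$-random. In this section, "with high probability" means with probability at least $1-\mathrm{poly}(n)/\sigma$. Each condition involves polynomially many choices of sets and indices, so we may treat one choice at a time.

We use the Schwartz–Zippel lemma and Bézout's inequality [Hei83]. By the latter, $i$ polynomials of degree at most $\delta$ define a set with at most $\delta^i$ components. Also, any system of degree at most $\delta$ in $r$ variables has at most $\delta^r$ isolated zeros.

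### 3.1 Non-degeneracy of random circuits: Conditions 1 and 4

**Lemma 10.** *Conditions 1 and 4 hold with high probability.*

*Proof.* Fix $I$ with $|I|=r$. The matrix of coefficients of $x_1,\dots,x_r$ in the forms indexed by $I$ is invertible with high probability. Now fix these forms, and fix the coefficients of $x_1,\dots,x_r$ in all other forms. This determines $p_I$ and $p_I'$.

For $i\notin I$, let $b_i$ be the constant term of $\ell_i$, and let $c_i$ be its coefficient of $x_{r+1}$. The pair $(\ell_i(p_I),\ell_i(p_I'))$ is a fixed translate of $(b_i,b_i+c_i)$. Hence any fixed nonzero polynomial on $\Lambda_I\times\Lambda_I$ of degree $\mathrm{poly}(n)$ is nonzero at $(\beta_I,\beta_I')$ with high probability.

Apply this to the following polynomials:

- the coordinates outside $I$, and $H_I$ when it is defined;
- a defining polynomial of $Z_{\mu(I)+1}$ that is nonzero on $\Lambda_I$;
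- the pieces that are nonzero on $\Lambda_I$;
- $N(\beta)Q(\beta')-N(\beta')Q(\beta)$, for each ratio $N/Q$ in Condition 4 that is nonconstant on $\Lambda_I$.

Finally, $f(0)$ is the value of $g$ at the constant terms, so it is nonzero with high probability. ∎

### 3.2 Non-degeneracy of random circuits: Condition 2

**Lemma 11.** *Let $q_\alpha(w,\xi)$ be polynomials of degree at most $\delta$, where $w\in\overline{\mathbb F}^r$. Let $W$ be the set of $w$ for which every $q_\alpha(w,\cdot)$ is the zero polynomial. Choose $\xi_0,\dots,\xi_r$ with independent coordinates, each uniform on a set of size at least $\sigma$. With probability at least $1-(r+1)\delta^{r+1}/\sigma$, the common zero set of all the $q_\alpha(\cdot,\xi_i)$ is $W$.*

*Proof.* We construct $h_0,\dots,h_r$, where $h_i$ is a linear combination of the $q_\alpha(\cdot,\xi_i)$. We maintain that every component of $\{h_0=\dots=h_{i-1}=0\}$ not contained in $W$ has dimension at most $r-i$.

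There are at most $\delta^i$ such components. Pick a point outside $W$ on each. At each of these points, some $q_\alpha(\cdot,\xi_i)$ is nonzero except with probability $\delta/\sigma$. If this holds at all of them, then some linear combination $h_i$ is nonzero at all of them, and the dimensions drop. After step $r$, no component outside $W$ remains. ∎

For a family $T$ in Condition 2, fix the coefficients of $1,x_1,\dots,x_{2k+3}$, and in case (i) also those of $x_a$. This determines $T$ and leaves at least $k+3$ of the matrices $A_b$ independent and random. The parameter $w$ has at most $k+2$ coordinates. For each $j\le D+1$, apply Lemma 11 to the polynomials $(\partial^\alpha E)(T(w,A))$ with $|\alpha|<j$, taking $\xi=A$. This shows that Condition 2 holds with high probability.

### 3.3 Non-degeneracy of random circuits: Condition 3

**Lemma 12.** *Condition 3 holds with high probability.*

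*Proof.* Fix $r$, $j$ and the coefficients of $1,x_1,\dots,x_r$. By Lemma 10 we may assume that any $r$ forms have a unique common zero in $V_r$, and that no $r+1$ forms have one. The isolated points of $X_j\cap V_r$ are now fixed, and there are at most $\delta^r$ of them.

Let $p$ be one, put $\beta=\ell(p)$, and let $B$ be the $M\times r$ matrix of coefficients of $x_1,\dots,x_r$. Consider the cone

$$\mathcal C=\{u:\beta+\overline{\mathbb F}u\subseteq Z_j\}.$$

It is defined by homogeneous polynomials of degree at most $\delta$. After multiplying them by monomials, we may take them all to have degree $\delta$. Since $p$ is isolated, $Bv\in\mathcal C$ only for $v=0$.

Let $u^*$ be the column of coefficients of $x_{r+1}$, which is still random. A line as in Condition 3 exists exactly when $u^*+\operatorname{im}B$ meets $\mathcal C$.

*Case 1: some translate $u_0+\operatorname{im}B$ misses $\mathcal C$.* Then $tu_0+Bv\in\mathcal C$ only for $(t,v)=0$. So there are $r+1$ linear combinations $q_0,\dots,q_r$ of the equations of $\mathcal C$ such that the forms $q_i(tu_0+Bv)$ have no nontrivial common zero.

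The resultant of the forms $q_i(tu+Bv)$ with respect to $(t,v)$ is a polynomial in $u$ of degree at most $(r+1)\delta^{r+1}$ [CLO05, Chapter 3]. It is nonzero at $u_0$, and it vanishes whenever $u+\operatorname{im}B$ meets $\mathcal C$. With high probability it is nonzero at $u^*$, and then there is no line.

*Case 2: $\mathcal C+\operatorname{im}B=\overline{\mathbb F}^M$.* Then $\mathcal C$ has a component $\mathcal C'$ of dimension at least $M-r$, and $\mathcal C'$ is a cone. Let $Z$ be a component of $Z_j$ containing $\beta+\mathcal C'$. The point $\beta$ is isolated in $Z\cap(\beta+\operatorname{im}B)$, so $\dim Z\le M-r$. Hence $Z=\beta+\mathcal C'$, and $Z$ is preserved by all dilations centered at $\beta$.

The connected group $\mathbb T$ preserves each component of $Z_j$. So $Z$ is also preserved by the dilations centered at $t\beta$, for every $t\in\mathbb T$. Dilating by $\lambda$ about $\beta$ and then by $1/\lambda$ about $t\beta$ is translation by $(1-1/\lambda)(t\beta-\beta)$. These translations generate all translations by multiples of $t\beta-\beta$. It follows that $Z$ contains the affine span of the orbit $\mathbb T\beta$.

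The characters $1,t_1,\dots,t_M$ of $\mathbb T$ are distinct, hence linearly independent. So this affine span is $\Lambda_I$, where $I=\{i:\beta_i=0\}$. The bound on $\dim Z$ gives $|I|\ge r$, and our initial assumption gives $|I|\le r$. Thus $p=p_I$ and $\Lambda_I\subseteq Z_j$, as Condition 3 requires. ∎

### 3.4 From equations to learning constant depth formulas

*Proof of Theorem 1.4.* By Sections 3.1–3.3, the conditions fail with probability at most $\mathrm{poly}(n)/\sigma$. Theorems 2.1 and 2.2 then give the two parts. By increasing $c$ and amplifying the subroutines, the total error can be made smaller than any fixed inverse polynomial. ∎

*Proof of Theorems 1.1 and 1.2 and Corollary 1.* We have $\deg g\le n^{C\Delta}$. Lemma 13 provides a $(k,\nu)$-equation that can be evaluated in polynomial time, with $k$ depending only on $C$ and $\Delta$, with $\nu\le\sqrt n$, and with degree at most $n^k$. Apply Theorem 1.4 with $K=2k(k+1)$. Corollary 1 is the case $\Delta=1$. ∎

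*Proof of Corollary 2.* Substitute $(1,x_1,\dots,x_n)$ for every block. The leaves become independent random affine forms, and Theorem 1.1 recovers them together with $g$.

It remains to find the block of each leaf. For each block in turn, substitute $(2,x_1,\dots,x_n)$ for that block and $(1,x_1,\dots,x_n)$ for the others. The forms are again $\sigma$-random, so we can recover them. Match the two lists by their linear parts, which are pairwise non-proportional by Condition 1. With high probability all constant terms are nonzero. The leaves of the chosen block are then exactly those whose constant term has doubled. A union bound over the polynomially many runs completes the proof. ∎

## 4 Conclusion and open problems

An equation for a circuit class carries more information than the lower bound it proves. Its multiplicity locates individual product gates, and this suffices to learn random constant depth formulas of every polynomial size. Several questions remain.

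1. **Narrow bottom gates.** If the bottom gates have small fan-in, the leaves need not be determined by $f$. Can one still find some small formula, or recover leaves that are random polynomials of constant degree?
2. **Other gates.** Can sums of overcomplete projections of determinants or of elementary symmetric polynomials be learned? Our proof uses the symmetries of a product.
3. **Shared gates.** Theorem 1.2 finds the forms below an arbitrary constant depth circuit. Can the rest of the circuit be found when its weights are random?
4. **Noise.** Is there a stable substitute for multiplicity?

## A An equation for constant depth circuits

The following lemma is the lower bound of [LST21] at constant degree. We include a version of their argument, since we need it in exactly this form.

**Lemma 13.** *For all positive integers $C,\Delta$ there is a $k$ such that the following holds for large $n$. There are $\nu\le\sqrt n$ and an explicit determinant $E$ of order at most $n^k$ that is a $(k,\nu)$-equation for every $g$ with a circuit of product-depth at most $\Delta$ and size at most $n^C$.*

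*Proof.* Let $N=\lceil n^{1/3}\rceil$. The value of $k$ is chosen below. Write $k=a+b$, where $a$ is the integer nearest to $k/(1+\sqrt2)$, so that $|a\sqrt2-b|<3/2$. Split $\mathbf y$ into $a$ *row blocks* of size $\lceil N^{\sqrt2}\rceil$ and $b$ *column blocks* of size $N$. Implicit constants below depend only on $k$, $C$ and $\Delta$.

For a power series $h$ and a nonempty set $S$ of blocks, let $h_S$ consist of the terms of $h$ with one variable from each block in $S$ and no other variables. View $h_S$ as a matrix, with rows indexed by the choices in the row blocks and columns by the choices in the column blocks. Put

$$\operatorname{rk}(h_S)=\frac{\operatorname{rank}h_S}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}.$$

This quantity is at most one, subadditive, and multiplicative over disjoint sets of blocks. If $S$ has $a'$ row blocks and $b'$ column blocks, then

$$|a'\sqrt2-b'|=\frac{|2a'^2-b'^2|}{a'\sqrt2+b'}\ge\frac1{2|S|}.$$

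Bounding the rank by the shorter side of the matrix gives

$$\operatorname{rk}(h_S)=O\big(N^{-1/(4|S|)}\big).\tag{1}$$

Call $h$ *$(u,\alpha)$-small* if $\operatorname{rk}(h_S)=O(N^{-\alpha})$ whenever $|S|\ge u$. Affine forms are $(2,\alpha)$-small for every $\alpha$. There are two closure rules.

- **Sums.** A linear combination of $O(n^C)$ series that are $(u,\alpha)$-small is $(u,\alpha-3C)$-small.
- **Composition.** Let $\alpha\ge1$, and let $h_1,\dots,h_t$ be $(u,\alpha)$-small with zero constant terms, where $t\le k+1$. Then any power series in $h_1,\dots,h_t$ is $(4\alpha u^2,\alpha)$-small.

The first rule is subadditivity. For the second, the $S$-part of the composition is a linear combination of $O(1)$ products $\prod_j(h_{i_j})_{S_j}$, where the $S_j$ partition $S$. If some $|S_j|\ge u$, that factor gives the bound. Otherwise there are at least $4\alpha u$ parts, and (1) gives the bound.

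Now consider a product gate $\prod_jQ_j$ of $g(\beta+A\mathbf y)$. If more than $k$ factors have zero constant term, all its parts $h_S$ vanish. Otherwise it is a scalar multiple of

$$\prod_{Q_j(0)=0}Q_j\cdot\exp\Big(\sum_{Q_j(0)\ne0}\log\frac{Q_j}{Q_j(0)}\Big).$$

This is obtained by a composition, a sum and another composition. A sum gate is a linear combination of $O(n^C)$ product gates and affine forms. So each level of product-depth lowers $\alpha$ by at most $6C$, and raises $u$ to a value that does not depend on $k$ or $n$.

Start with $\alpha=6C\Delta+1$. The output $h$ is then $(u,1)$-small for some $u=(2C\Delta)^{2^{O(\Delta)}}$. Choose $k=u$, and let $S$ be the set of all blocks. We have $\operatorname{rk}(h_S)=O(N^{-1})$, while a matrix of full rank would give $\Omega(N^{-3/4})$. For large $n$, every maximal minor of $h_S$ therefore vanishes.

Let $E$ be one such minor. Its entries are distinct coefficients of a degree $k$ form, so $E$ is a nonzero polynomial. ∎

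## B Computing with black boxes

**Fact 14** [Lec03]. *Fix $r$. Given polynomials over $\mathbb F$ of degree at most $\delta$ in $r$ variables, a randomized algorithm computes a parametrization of their isolated common zeros by the roots of a squarefree univariate polynomial. Its running time is polynomial in $\delta$ and the number of polynomials, and its error can be made any inverse polynomial.*

In particular, we can count the isolated zeros and list those with coordinates in $\mathbb F$.

**Lemma 15.** *Assume Condition 2, and let $T$ be one of its families. In case (ii), assume also that the $\ell_i$ are known. For each $j$, we can compute in randomized polynomial time a list of polynomials of degree at most $\delta$ whose common zero set is $\{w:\min_A\operatorname{mult}T(w,A)\ge j\}$.*

*Proof.* For any point $p$, the form $\tau(\ell(p),A_b)$ is the degree $k$ part of $f(p+\mathbf y)$, where $\mathbf y$ is placed in block $b$. Each of its monomials involves at most $k$ variables, so its coefficient is found by interpolation from $(d+1)^k$ queries. Hence we can evaluate $T(w,A_b)$.

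We have $\operatorname{mult}(\tau)\ge j$ if and only if the coefficients of $t^0,\dots,t^{j-1}$ in $E(\tau+t\xi)$ vanish identically in $\xi$. By Condition 2 it suffices to impose this at $\tau=T(w,A_b)$ for every $b$. By Lemma 11 it suffices to do so for $k+3$ random choices of $\xi$.

For each $b$ and each chosen $\xi$, the polynomial $E(T(w,A_b)+t\xi)$ has degree at most $\delta$ in a constant number of variables $(w,t)$. We interpolate it and output the required coefficients. ∎
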